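# Sparse Communication Topology via Link Pruning for Decentralized Learning: A Threshold at One Half

Claude

*Autonomous unpublished manuscript*

***Abstract*—In decentralized learning (DL), devices commonly average their models with Metropolis weights, which are computed from degrees alone. A platform that designs the communication topology then chooses the links but not the weights. Spectral sparsification imitates any $n$-device network with $O(n)$ links to any fixed accuracy, but it needs free weights. We ask how many links must be kept if the weights are recomputed by the Metropolis rule and a fraction $c$ of the original mixing must survive in every direction. We prove that $O(n)$ links always suffice if and only if $c<1/2$. For $1/2<c<1$, the worst case needs $n^{\alpha(c)}$ links up to a polylogarithmic factor, where the explicit exponent $\alpha(c)$ rises from $1$ to $3/2$. For instance, $\alpha(3/4)=7/6$. The threshold stays at $1/2$ even if only the round-trip hitting times must be preserved. The upper bounds come from an algorithm, BudgetPrune, and the lower bounds from topologies in which high degrees force further high degrees.**

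***Index Terms*—Decentralized Learning, Communication Topology, Metropolis Weights, Spectral Sparsification, Hitting Time**

## I. Introduction

In decentralized learning (DL), each device repeatedly averages its model with the models of its neighbors. Ching *et al.* [1] study how a Social Internet-of-Things platform should select these neighbors. Links can speed up mixing, but every link carries a model in every round. Moreover, slow links delay the round, and links between strangers oblige their endpoints to add differential privacy (DP) noise. Their platform selects only a set of links. The weights then follow from the lazy Metropolis rule [2].

This raises a basic question: *how many links does such a platform ever need?* With free weights the answer is known. Every network has a reweighted subnetwork with $O(n/\varepsilon^2)$ links that mixes equally well up to a factor $1\pm\varepsilon$ [3].

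A small example shows why this answer does not transfer. Take a clique of $t$ devices, and a hub joined to the whole clique and to $t$ leaves. The Metropolis weights between the hub and the clique sum to $1/2$. A weighted sparsifier may carry this amount on a constant number of heavy links. However, the hub must keep its leaves, so the Metropolis rule gives each of those links a weight of at most $1/t$. The connection almost disappears.

Pruning a Metropolis topology therefore involves three challenges. 1) *Coupled weights.* Deleting one link changes the weights of others. 2) *Spreading degrees.* A device of high degree needs many links to carry a given weight. These links raise the degrees of its neighbors, which then need more links themselves. 3) *Simultaneous rounding.* The spectrum and all degrees must be controlled by a single choice of links.

The second challenge determines the answer, which is shown in Table I.

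**TABLE I.** Worst-case number of links needed to retain a fraction $c$ of the mixing ($\tilde\Theta$ hides polylogarithmic factors)

| $c$ | $<1/2$ | $1/2$ | $3/4$ | $2\sqrt2-2$ | $\to1$ | $1$ |
|---|---|---|---|---|---|---|
| Links | $\Theta(n)$ | superlinear, $\tilde\Theta(n)$ | $\tilde\Theta(n^{7/6})$ | $\tilde\Theta(n^{5/4})$ | exponent $\to3/2$ | $\binom n2$ |

The contributions are as follows.

- We prove that every topology has a linear-size subtopology that retains any fixed fraction below $1/2$ of its mixing. The local iterate does not increase, and no new DP device is needed.
- We prove that $1/2$ is the exact threshold, and we determine the exponent of the number of links for every larger fraction. To our knowledge, these are the first sparsification bounds for weights that are recomputed from the degrees of the sparsifier.
- We show that the same threshold governs the round-trip hitting times.

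## II. Related Work

### A. Topology Design for DL

Nedić *et al.* [2] relate the convergence of DL to the spectral gap and the hitting time of the lazy Metropolis matrix. Ching *et al.* [1] build on this relation and add links greedily, guided by a fitted prediction of the training time. Boyd *et al.* [4] optimize the weights on a given graph, and Marfoq *et al.* [5] optimize the duration of a round. These works do not determine how far a Metropolis topology can be pruned.

### B. Sparsification with Free Weights

Spielman and Teng [6] introduced spectral sparsifiers. Spielman and Srivastava [7] obtained them by sampling links according to effective resistance, and our algorithm starts from their sampling rates. Batson *et al.* [3] achieved linear size; see [8] for a recent construction. Chu *et al.* [9] also preserve weighted degrees. In all of these results, the algorithm chooses the weights.

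### C. Sparsification with Fixed Weights

The theorem of Marcus *et al.* [10] gives uniformly weighted sparsifiers when all links have small effective resistance. Kyng *et al.* [11] extended it to the rounding theorem that we use. Bansal *et al.* [12] construct unweighted sparsifiers with additive error, and Lau and Zhou [13] round fractional network designs under spectral and degree constraints. Our rounding step borrows the idea of encoding degrees spectrally from [12], [13]. In these works, the weight of a selected link does not depend on the degrees of its endpoints in the selected graph. That dependence is what produces the threshold.

## III. Preliminaries

### A. Communication Topologies

A *topology* is a connected simple graph $G=(V,E)$ on $n\ge2$ devices, with degrees $d_v$. Let $\mathbf e_v$ be the unit vector of $v$, and let $\chi_{uv}=\mathbf e_u-\mathbf e_v$.

**Definition 1** (Metropolis Laplacian and Communication Matrix [2])**.** The link weights, the Laplacian, and the communication matrix of $G$ are

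$$w_{uv}=\frac1{\max\{d_u,d_v\}},\qquad L_G=\sum_{e\in E}w_e\chi_e\chi_e^\top,\qquad \mathcal A(G)=I-\tfrac12L_G .$$

We put $w_{uv}=0$ if $uv\notin E$. Every device $v$ satisfies

$$\sum_u w_{uv}\le1. \tag{1}$$

The matrix $\mathcal A(G)$ is positive semidefinite, so its spectral gap $\delta(G)$ is half the smallest nonzero eigenvalue of $L_G$. Let $m_{uv}$ be the expected time for the Markov chain $\mathcal A(G)$ to reach $v$ from $u$. The *hitting time* is $\mathcal H(G)=\max_{u,v}m_{uv}$, and $m_{uv}+m_{vu}$ is the *round-trip time* of a pair.

The effective resistance is $R_{uv}=\chi_{uv}^\top L_G^+\chi_{uv}$, where $L_G^+$ is the pseudoinverse. The commute-time identity and Foster's theorem [14] give

$$m_{uv}+m_{vu}=2nR_{uv},\qquad \sum_{e\in E}w_eR_e=n-1. \tag{2}$$

As in [1], every link has a fixed delay, and the *local iterate* $\mathcal L(G)$ is the largest delay in $E$. The *DP devices* are the endpoints of the non-social links in $E$.

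### B. Matrix Rounding

Let $z_e\in\mathbb R^d$ be finitely many vectors, and let $\xi_e\in\{0,1\}$ be independent with means $p_e\in(0,1)$. With $\|\cdot\|$ denoting the spectral norm for matrices, put

$$Z=\sum_e(\xi_e-p_e)z_ez_e^\top,\qquad \nu=\Big\|\sum_ep_e(1-p_e)\|z_e\|^2z_ez_e^\top\Big\|.$$

**Fact 1** (Kyng, Luh, and Song [11])**.** Some outcome of $(\xi_e)$ satisfies $\|Z\|\le4\sqrt\nu$.

**Fact 2** (Matrix Bernstein Inequality [15])**.** If $\|z_e\|^2\le B$ for all $e$, then $\Pr[\|Z\|\ge t]\le2d\exp\big(-\frac{t^2/2}{\nu+Bt/3}\big)$ for all $t>0$.

## IV. The Pruning Problem & Main Results

### A. Problem Formulation

Primes mark the degrees, weights, and resistances of a subgraph $G'$. Its weights are always computed from its own degrees.

**Definition 2** (Pruning)**.** For $0<c\le1$, a *$c$-pruning* of $G$ is a subgraph $G'=(V,E')$ with $L_{G'}\succeq cL_G$. Let $N_c(n)$ be the least number such that every topology with at most $n$ devices has a $c$-pruning with at most $N_c(n)$ links.

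The definition compares the two topologies on every pattern of disagreement among the models. In particular, it controls the quantities used in [1].

**Proposition 1.** A $c$-pruning $G'$ of $G$ is connected and needs no new DP device. It multiplies every round-trip time by at most $1/c$, and

$$\delta(G')\ge c\,\delta(G),\qquad \mathcal H(G')\le\tfrac2c\,\mathcal H(G),\qquad \mathcal L(G')\le\mathcal L(G).$$

**Example 1.** The comparison has to be one-sided. Attach a leaf to each device of a $t$-clique, so that each leaf link has weight $1/t$. If $G'$ is connected and $L_{G'}\preceq CL_G$, then every clique device keeps degree at least $t/C$. Any two-sided approximation within a constant factor thus needs $\Omega(n^2)$ links. ■

### B. The Number of Links

For $q\ge1$, define

$$\kappa(q)=\sup_{\lambda\ge1}\frac{\lambda-1}{\lambda^q+1}. \tag{3}$$

This function decreases continuously and strictly from $\kappa(1)=1$ toward $0$ (Appendix F). For $1/2\le c<1$, define $q_c$ and $\alpha(c)$ by

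$$\kappa(q_c)=\frac{1-c}{c},\qquad \alpha(c)=\frac32-\frac1{2q_c}. \tag{4}$$

The values $\kappa(3/2)=1/3$ and $\kappa(2)=(\sqrt2-1)/2$ give the exponents in Table I.

**Theorem 1.** Fix $c\in(0,1]$ and let $n\to\infty$.

(a) If $c<1/2$, then for an absolute constant $C$,
$$\Big(\frac{1-c}{1-2c}-o(1)\Big)n\le N_c(n)\le\frac{Cn}{(1-2c)^3}.$$

(b) If $c=1/2$, then $N_c(n)=\Omega(n\log n/\log\log n)$ and $N_c(n)=O(n\log^3n)$.

(c) If $1/2<c<1$, then $N_c(n)=\Omega(n^{\alpha(c)})$ and $N_c(n)=O(n^{\alpha(c)}\log^3n)$.

(d) If $c=1$, then $N_c(n)=\binom n2$.

The training time is modeled in [1] as the local iterate times the number of rounds, and the number of rounds is taken to scale as $1/\delta$. Theorem 1(a) with $c=1/(2+\varepsilon)$ and Proposition 1 show that sparse solutions are nearly optimal for this objective.

**Corollary 1.** For $0<\varepsilon<1$, every topology $G$ contains a topology $G'$ with $O(n/\varepsilon^3)$ links and no new DP device such that $\mathcal L(G')/\delta(G')\le(2+\varepsilon)\,\mathcal L(G)/\delta(G)$.

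Likewise, linearly many links keep all round-trip times within a factor $2+\varepsilon$. The factor $2$ is the limit even for this weaker goal.

**Theorem 2.** Fix $1/2\le c<1$. For infinitely many $n$, there is an $n$-device topology in which every spanning subtopology that multiplies all round-trip times by at most $1/c$ has

- $\Omega(n\log\log n)$ links if $c=1/2$;
- $\Omega\big(n(\log n)^{\log_2(c/(1-c))}\big)$ links if $c>1/2$.

All proofs are in the Appendix.

## V. Algorithm Design — BudgetPrune

BudgetPrune gives each device a *degree budget* $D_v$ before it selects any link. It then selects links at rates that fit these budgets.

### A. Compute the Degree Budgets

Suppose that every device $v$ ends with degree at most $(1+\theta)D_v$, where $\theta>0$ is a slack parameter. Keeping the link $uv$ with probability $w_{uv}\max\{D_u,D_v\}$ then retains, on average, at least a fraction $1/(1+\theta)$ of its weight. By (1), the expected degree of $v$ is at most $D_v+\sum_uw_{uv}(D_u-D_v)_+$. The slack $\theta D_v$ must cover this last sum together with any other demand at $v$.

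**Lemma 1.** Let $Y\subseteq V$, $\theta>0$, and $\hat s\in(0,\infty)^Y$. The equations

$$\theta D_v=\hat s_v+\sum_{u\in Y}w_{uv}(D_u-D_v)_+,\qquad v\in Y, \tag{5}$$

have a unique solution. It is positive and satisfies $\|D\|_\infty\le\|\hat s\|_\infty/\theta$. For every $q\ge1$ with $\kappa(q)<\theta$,

$$\|D\|_q\le\frac{\|\hat s\|_q}{\theta-\kappa(q)}. \tag{6}$$

When $\theta>1$, we may take $q=1$, and the total budget is proportional to the total demand. This is the range $c<1/2$. With less slack, only a higher norm is controlled.

### B. Construct the Pruned Topology

The next lemma turns selection rates into links.

**Lemma 2.** Let $0<\zeta<1$ and $\Gamma\ge144/\zeta^2$. Suppose that $\min\{1,\Gamma w_eR_e\}\le p_e\le1$ for all links, and $M_v\ge\max\{\Gamma,\sum_{e\ni v}p_e\}$ for all devices. Then some $E'\subseteq E$ satisfies

$$\sum_{e\in E'}\frac{w_e}{p_e}\chi_e\chi_e^\top\succeq(1-\zeta)L_G,\qquad d'_v\le(1+\zeta)M_v\ \text{ for all }v. \tag{7}$$

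If also $\Gamma\ge144\ln n/\zeta^2$, then keeping each link independently with probability $p_e$ achieves (7) with probability at least $1-4n^{-6}$.

Given $\theta>0$ and $\zeta\in(0,1)$, BudgetPrune sets $\Gamma=144/\zeta^2$ and $S=3\Gamma n$. It then runs four phases.

*1) Demand Phase:* Set $r_e=\Gamma w_eR_e$ and $s_v=\Gamma+\sum_{e\ni v}r_e$. By (2), $\sum_vs_v\le S$.

*2) Hub Phase:* Let $X=\{v:s_v>\sqrt S\}$ and $Y=V\setminus X$, so that $|X|\le\sqrt S$. Give each $x\in X$ the budget $D_x=2s_x/\theta$. Charge its links to its neighbors by setting

$$\hat s_v=s_v+\sum_{x\in X}\min\{1,w_{xv}D_x\},\qquad v\in Y.$$

This keeps every remaining demand at most $2\sqrt S$.

*3) Budget Phase:* Solve (5) to obtain the budgets on $Y$.

*4) Selection Phase:* Apply Lemma 2 with

$$p_{uv}=\min\big\{1,\ r_{uv}+w_{uv}\max\{D_u,D_v\}\big\},\qquad M_v=(1+\theta)D_v,$$

and output $G'=(V,E')$.

**Theorem 3.** BudgetPrune outputs a $c$-pruning with $c=\frac{1-\zeta}{(1+\zeta)(1+\theta)}$. For every $q\ge1$ with $\kappa(q)<\theta$,

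$$|E'|\le(1+\theta)\left[\frac{2S}{\theta}+\frac{(S+2S/\theta)^{1/q}\,(2n\sqrt S)^{1-1/q}}{\theta-\kappa(q)}\right]. \tag{8}$$

As stated, the Selection Phase relies on the existence result in Fact 1. For $n\ge3$, multiplying $\Gamma$ by $\ln n$ allows independent sampling. The algorithm then runs in randomized polynomial time, and (8) grows by a factor of at most $\ln n$.

## VI. Performance Limits

We now show that the spreading of degrees is unavoidable. Both constructions have layers $V_0,\dots,V_k$, with leaves attached to $V_0$. Links between layers are *core links*. A link from $V_j$ to $V_{j+1}$ is a *forward link* of its endpoint in $V_j$ and a *back link* of its other endpoint.

### A. The Cascade Topology

Fix a real $g>1$ and integers $b,k\ge1$, and let $a=\lceil gb\rceil$. The layer sizes are

$$|V_0|=b,\qquad |V_{j+1}|=\lceil a|V_j|/b\rceil\ge a.$$

Each device in $V_0$ has $b$ leaves. For $j<k$, each device in $V_j$ has $a$ forward links, whose other endpoints are assigned to $V_{j+1}$ in cyclic order. The graph is simple, and no device has more than $b$ back links. All degrees are therefore at most $a+b$.

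To ensure connectivity, we add one extra device and join it to one leaf of each device in $V_0$. In other words, these $b$ leaves become connectors of degree two. Their links are not core links.

**Lemma 3.** Let $0<c<1$ and $\beta=\frac{cg}{g+1-cg}$. Every $c$-pruning of the cascade topology has at least

$$b(b-1)\,(1+\hat\beta+\dots+\hat\beta^k)$$

links, where $\hat\beta=\hat c/(1-\hat c)$ and $\hat c=\frac{cg}{g+1}-\frac{3}{b}$, provided that $b\ge2$ and $\hat c>0$. For fixed $c$, we have $\hat\beta=\beta(1-O(1/b))$ uniformly in $g$.

**Example 2.** Let $c=3/4$ and $g=8$, so that $\beta=2$. The lower bound essentially doubles whenever the layers grow eightfold. With $b=8^k$, there are $\Theta(b^2)$ devices, and $\Omega(b^22^k)=\Omega(n^{7/6})$ links must be kept. BudgetPrune follows the same pattern. With $\theta=1/3$ and the local demands ignored, (5) reads $\frac13D_{j+1}=\frac19(D_j-D_{j+1})$. The budgets fall fourfold per layer, so their total doubles. ■

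### B. The Cluster Topology

Round-trip times reveal less than the Laplacian does, so Theorem 2 needs layers that grow faster. Fix integers $K,k\ge2$, and put

$$\Delta=K^{2^k},\qquad b_j=\Delta/K^{2^j}\quad(0\le j\le k).$$

Layer $V_j$ is divided into clusters of $b_j$ mutually non-adjacent devices. Layer $V_0$ is a single cluster, and each of its devices has $\Delta$ leaves. For $j<k$, each cluster of $V_j$ has $\Delta/b_{j+1}$ child clusters of its own in $V_{j+1}$, and it is completely joined to each of them.

Two devices in one cluster are symmetric, so their round-trip time can be computed exactly. Preserving these times forces almost every device to keep most of its total weight. Its back links carry too little of that weight, so it needs many forward links.

## VII. Conclusion

Under Metropolis weights, linearly many links retain any fixed fraction below one half of a topology's mixing, and one half is the limit. Beyond it, the worst-case number of links grows with the exponent (4). The lower bounds of Theorem 1 also apply if the pruned topology uses another symmetric rule based on the two endpoint degrees. Indeed, complete bipartite graphs show that any such rule obeying (1) is bounded by the Metropolis weights.

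The polylogarithmic gaps in Theorem 1 remain open. We also leave open whether the factor $2$ is necessary when only the spectral gap must be preserved.

## Appendix

Implicit constants may depend on $c$ unless they are called absolute.

### A. Proof of Proposition 1

The inequality $L_{G'}\succeq cL_G$ shows that only constant vectors lie in the kernel of $L_{G'}$, so $G'$ is connected. It also gives $\delta(G')\ge c\,\delta(G)$.

Inverting on the orthogonal complement of the constants gives $R'_{uv}\le R_{uv}/c$, and (2) transfers this to the round-trip times. The largest round-trip time of a topology lies between $\mathcal H$ and $2\mathcal H$, which gives the bound on $\mathcal H(G')$. The remaining claims follow from $E'\subseteq E$. □

### B. Proof of Lemma 1

Let $W_v=\sum_{u\in Y}w_{uv}\le1$. Then (5) is equivalent to $D=\Phi(D)$, where

$$\Phi(D)_v=\frac{\hat s_v+\sum_{u\in Y}w_{uv}\max\{D_u,D_v\}}{\theta+W_v}.$$

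The map $\Phi$ is monotone and contracts the maximum norm by a factor of at most $1/(1+\theta)$. It therefore has a unique fixed point. This point is the least solution of $D\ge\Phi(D)$, so it can be found by linear programming.

By (5), $D_v\ge\hat s_v/\theta>0$. At a device with the largest budget, the sum in (5) vanishes. This gives the bound on $\|D\|_\infty$.

Now multiply (5) by $D_v^{q-1}$ and sum over $v\in Y$. A link $uv$ inside $Y$ with $D_u=\lambda D_v$ and $\lambda\ge1$ contributes

$$w_{uv}(\lambda-1)D_v^q\le\kappa(q)\,w_{uv}\,(D_u^q+D_v^q).$$

By (1), these contributions total at most $\kappa(q)\|D\|_q^q$. Hölder's inequality then yields

$$\theta\|D\|_q^q\le\|\hat s\|_q\|D\|_q^{q-1}+\kappa(q)\|D\|_q^q,$$

which gives (6). □

### C. Proof of Lemma 2

For $e=uv$, define

$$z_e=\Big(\sqrt{w_e/p_e}\,(L_G^+)^{1/2}\chi_e,\ \ \frac{\mathbf e_u}{\sqrt{M_u}}+\frac{\mathbf e_v}{\sqrt{M_v}}\Big)\in\mathbb R^{2n}.$$

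If $p_e<1$, then $\|z_e\|^2=w_eR_e/p_e+1/M_u+1/M_v\le3/\Gamma$.

Let $Q=\sum_ep_ez_ez_e^\top$. Its first diagonal block is the projection $\Pi$ onto the orthogonal complement of the constants. Its second diagonal block has norm at most $2$, because

$$\sum_{uv\in E}p_{uv}\Big(\frac{y_u}{\sqrt{M_u}}+\frac{y_v}{\sqrt{M_v}}\Big)^2\le2\sum_v\frac{y_v^2}{M_v}\sum_{e\ni v}p_e\le2\|y\|^2.$$

The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Thus $\|Q\|\le3$.

Keep all links with $p_e=1$, and apply Fact 1 to the others. Since $\nu\le(3/\Gamma)\|Q\|\le9/\Gamma$, we obtain a set $E'$ with

$$\Big\|\sum_{e\in E'}z_ez_e^\top-Q\Big\|\le\frac{12}{\sqrt\Gamma}\le\zeta. \tag{9}$$

The first diagonal block of the sum in (9) is at least $\Pi-\zeta I$. Multiplying by $L_G^{1/2}$ on both sides gives the first part of (7). In the second block, the diagonal entry of $v$ is $d'_v/M_v$ for the sum and at most $1$ for $Q$. This gives the second part.

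For independent sampling, Fact 2 with $B=3/\Gamma$ bounds the probability that the norm in (9) exceeds $\zeta$ by $4n\exp(-\zeta^2\Gamma/20)\le4n^{-6}$. □

### D. Proof of Theorem 3

The Hub Phase and (1) give

$$\|\hat s\|_\infty\le\sqrt S+|X|\le2\sqrt S,\qquad \|\hat s\|_1\le S+\sum_{x\in X}D_x\le S+\frac{2S}\theta. \tag{10}$$

By Lemma 1, $D_v\le2\sqrt S/\theta<D_x$ for all $v\in Y$ and $x\in X$.

*1) Lemma 2 applies.* We have $p_e\ge\min\{1,r_e\}$ and $M_v\ge\theta D_v\ge s_v\ge\Gamma$. It remains to bound the sum of the rates at each device.

For $x\in X$, the links into $X$ contribute at most $|X|\le s_x$. The links into $Y$ contribute at most $s_x+D_x$. The total is at most $2s_x+D_x=M_x$.

For $v\in Y$, a link to $x\in X$ satisfies $p_{xv}\le r_{xv}+\min\{1,w_{xv}D_x\}$. Hence (1) and (5) give

$$\sum_{e\ni v}p_e\le\hat s_v+D_v+\sum_{u\in Y}w_{uv}(D_u-D_v)_+=M_v.$$

*2) The output is a pruning.* Let $A=(1+\zeta)(1+\theta)$, so that $d'_v\le AD_v$ by (7). Consider $e=uv\in E'$. If $p_e=1$, then $w'_e\ge w_e=w_e/p_e$, because deleting links cannot raise degrees. If $p_e<1$, then

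$$w'_e\ge\frac1{A\max\{D_u,D_v\}}\ge\frac{w_e}{Ap_e}.$$

In both cases $w'_e\ge w_e/(Ap_e)$. Thus (7) gives $L_{G'}\succeq\frac{1-\zeta}{A}L_G$.

*3) The output is sparse.* We have $|E'|\le\frac A2\sum_vD_v\le(1+\theta)\sum_vD_v$. The budgets on $X$ sum to at most $2S/\theta$. On $Y$, Hölder's inequality and (6) give

$$\sum_{v\in Y}D_v\le\frac{n^{1-1/q}\,\|\hat s\|_1^{1/q}\,\|\hat s\|_\infty^{1-1/q}}{\theta-\kappa(q)}.$$

Substituting (10) proves (8). □

### E. Proof of Lemma 3

Let $G'$ be a $c$-pruning. Since $G'$ is connected, every device in $V_0$ keeps the links to its $b-1$ leaves of degree one. Its degree is therefore at least $b-1$, and its link to its connector, if kept, has weight at most $1/(b-1)\le3/b$.

For a set $B$ of layer devices, let $\operatorname{cut}(B)$ be the weight in $G$ of the core links with exactly one endpoint in $B$. Let $\tau(B)$ be the weight of the core links with at least one endpoint in $B$. Define $\operatorname{cut}'$ and $\tau'$ in the same way for $G'$.

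Test $L_{G'}\succeq cL_G$ on the indicator of $B$ together with its leaves of degree one. The only non-core links that can be cut join $B\cap V_0$ to connectors. Hence

$$\operatorname{cut}'(B)\ge c\operatorname{cut}(B)-\frac3b|B|.$$

In both graphs,

$$2\tau(B)=\operatorname{cut}(B)+\sum_{v\in B}\operatorname{cut}(\{v\}).$$

It follows that $\tau'(B)\ge c\,\tau(B)-\frac3b|B|$.

Fix $j<k$ and let $U=V_0\cup\dots\cup V_j$. Each device in $U$ has $a$ forward links of its own, each of weight at least $1/(a+b)$. Since $a/(a+b)\ge g/(g+1)$,

$$\tau'(B)\ge\hat c\,|B|\qquad\text{for all }B\subseteq U. \tag{11}$$

Let $T_j$ be the number of core links of $G'$ that meet $U$, and put $T_{-1}=0$. Apply (11) to $B_y=\{v\in U:d'_v>y\}$ and integrate over $y>0$. A link $e$ that meets $U$ contributes $w'_e\max_{v\in e\cap U}d'_v\le1$ to the left side. Thus

$$T_j\ge\hat c\sum_{v\in U}d'_v.$$

Exactly $T_{j-1}$ core links of $G'$ have both endpoints in $U$. Counting the leaf links as well gives $\sum_{v\in U}d'_v\ge b(b-1)+T_j+T_{j-1}$. Therefore

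$$T_j\ge\hat\beta\,\big(b(b-1)+T_{j-1}\big).$$

Induction gives $T_{k-1}\ge b(b-1)(\hat\beta+\dots+\hat\beta^k)$. Adding the $b(b-1)$ leaf links proves the bound. The estimate for $\hat\beta$ holds because $cg/(g+1)$ lies in $[c/2,c]$. □

### F. Proof of Theorem 1

*1) The function $\kappa$.* For $q>1$, the ratio in (3) vanishes at $\lambda=1$ and tends to $0$ as $\lambda\to\infty$, locally uniformly in $q$. The supremum is therefore continuous on $q>1$ and is attained at some $\lambda>1$. Attainment implies that $\kappa$ is strictly decreasing.

At $q=1$, the function is lower semicontinuous as a supremum of continuous functions. Being nonincreasing, it is continuous there. Finally, $\lambda^q\ge1+q(\lambda-1)$ gives $\kappa(q)\le1/q$.

*2) Upper bound in (a).* Let $\varepsilon=1-2c$, $\theta=1+\varepsilon$, and $\zeta=\varepsilon/4$. Then

$$\frac{1-\zeta}{(1+\zeta)(1+\theta)}\ge\frac12\Big(1-\frac\varepsilon2\Big)^2\ge c.$$

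Theorem 3 with $q=1$ gives $|E'|\le15S/\varepsilon=O(n/\varepsilon^3)$, with an absolute constant.

*3) Upper bounds in (b) and (c).* Let $n\ge3$, $\kappa_0=(1-c)/c\le1$, $h=1/\ln n$, and $q=q_c+h$. If $\lambda\le1+\kappa_0$, the ratio in (3) is at most $\kappa_0/2$. If $\lambda>1+\kappa_0$, we use

$$\lambda^{q}+1\ge\tfrac12(\lambda^{q_c}+1)(\lambda^h+1).$$

The two cases together give

$$\kappa(q)\le\frac{2\kappa_0}{1+(1+\kappa_0)^h}\le\kappa_0(1-\eta h)$$

for some $\eta\in(0,1)$ that depends only on $c$.

Take $\theta=\kappa_0(1-\eta h/2)$ and $\zeta=(1-c)\eta h/4$. Then $c(1+\theta)=1-2\zeta\le\frac{1-\zeta}{1+\zeta}$, so BudgetPrune outputs a $c$-pruning. Since $\theta-\kappa(q)=\Omega(h)$ and $S=O(n/h^2)$, inequality (8) gives

$$|E'|=O\big(h^{-3}n^{3/2-1/(2q)}\big).$$

The exponent of $n$ is at most $\alpha(c)+h/2$, and $n^{h/2}=\sqrt e$. Thus $|E'|=O(n^{\alpha(c)}\log^3n)$. This includes (b), since $\alpha(1/2)=1$.

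*4) Lower bounds in (a)–(c).* In each case we use the cascade topology with $b\to\infty$ and $k=O(\log b)$. Lemma 3 then requires at least

$$(1-o(1))\,b^2(1+\beta+\dots+\beta^k) \tag{12}$$

links. If $g$ is an integer, then $|V_j|=bg^j$.

For (a), fix integers $g\ge2$ and $k$. There are $b^2+O(b)$ devices, so $\liminf_nN_c(n)/n\ge1+\beta+\dots+\beta^k$. As $g,k\to\infty$, we have $\beta\to c/(1-c)<1$, and the sum tends to $(1-c)/(1-2c)$.

For (b), take $g=\lceil\ln b\rceil\ge3$ and $k=\lfloor\log_gb\rfloor\le g$. There are at most $3b^2+1$ devices. Here $\beta=g/(g+2)$, so $\beta^k\ge e^{-2}$. Hence (12) is $\Omega(b^2\log b/\log\log b)$.

For (c), let $\lambda>1$ attain $\kappa(q_c)$, and put $g=\lambda^{q_c}$. The identity $\frac{\lambda-1}{g+1}=\frac{1-c}c$ gives $g+1-cg=c\lambda$. Therefore

$$\beta=g/\lambda=g^{1-1/q_c}.$$

Take $k=\lfloor\log_gb\rfloor$. The recursion for the layer sizes gives $|V_j|\le(g+1/b)^j\big(b+\frac1{g-1}\big)$, so there are $O(b^2)$ devices. Moreover, (12) is $\Omega(b^2\beta^k)=\Omega(b^{3-1/q_c})$.

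In (b) and (c), choosing $b$ as a sufficiently small constant times $\sqrt n$, rounded down, gives the stated bounds.

*5) Part (d).* The Laplacian of the complete graph $G$ has trace $n$. By (1), every $L_{G'}$ has trace at most $n$. Thus $L_{G'}\succeq L_G$ forces $L_{G'}=L_G$, and every link is kept. □

### G. Proof of Theorem 2

Let $\beta=c/(1-c)\ge1$. Use the cluster topology with

$$K=\Big\lceil\frac{64}{(1-c)^2}\sum_{i=0}^k\beta^{-i}\Big\rceil. \tag{13}$$

It has $\ell=b_0\Delta$ leaves. The layers satisfy $|V_{j+1}|=K^{2^j}|V_j|$, so $b_j|V_j|=\ell/K$ for every $j$. In particular, $|V_k|=\ell/K$ and $n\le2\ell\le\Delta^2$.

The degrees do not increase along the layers. For $j<k$, the forward links of a device in $V_j$ therefore have total weight $\omega_j$, where

$$\omega_0=\frac12,\qquad \omega_j=\frac{\Delta}{\Delta+b_{j-1}}=\frac1{1+K^{-2^{j-1}}}\quad(j\ge1).$$

Let $G'$ be as in the theorem. By (2), $R'_{uv}\le R_{uv}/c$ for all pairs. Write $W_v$ and $W'_v$ for the total weights of the core links at $v$ in $G$ and $G'$.

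*1) Almost every device keeps its weight.* Let $u\ne v$ lie in one cluster of $V_j$, where $j<k$. Let $x$ equal $1$ on $u$ and its leaves, $-1$ on $v$ and its leaves, and $0$ elsewhere. By symmetry, $L_Gx=W_u\chi_{uv}$. Hence $R_{uv}=2/W_u\le2/\omega_j$.

In $G'$, the core links at $u$ and the core links at $v$ are disjoint sets, and each separates $u$ from $v$. The Nash-Williams inequality [14] bounds the resistance from below by the sum of the reciprocal weights of such sets. Thus $R'_{uv}\ge1/W'_u+1/W'_v$.

Consequently, each cluster contains at most one device with $W'_v<c\,\omega_j$. Call such a device *exceptional*.

*2) The first layer.* Let $f_v$ be the number of forward links of $v$ in $G'$, and let $F_j=\sum_{v\in V_j}f_v$. Every $v\in V_0$ keeps its leaves, so $d'_v\ge\Delta$. If $v$ is not exceptional, then $f_v\ge d'_vW'_v\ge\Delta/4$. Hence

$$F_0\ge(b_0-1)\Delta/4\ge\ell/8.$$

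*3) The later layers.* Let $1\le j<k$ and $v\in V_j$. We claim that

$$c\,\omega_jd'_v\le f_v+\frac{b_{j-1}}{1-c}\Big(\mathbf 1[v\text{ is exceptional}]+\sum_{u\in V_{j-1}:\,uv\in E'}\frac1{d'_u}\Big). \tag{14}$$

If $d'_v\ge b_{j-1}/(1-c)$, then $f_v\ge d'_v-b_{j-1}\ge c\,d'_v$, which suffices. Suppose instead that $d'_v<b_{j-1}/(1-c)$. Then (14) is immediate if $v$ is exceptional. Otherwise it follows by multiplying $c\,\omega_j\le W'_v\le f_v/d'_v+\sum_u1/d'_u$ by $d'_v$.

Sum (14) over $V_j$. The degrees sum to $F_{j-1}+F_j$. The terms $1/d'_u$ sum to at most $|V_{j-1}|$, and at most $|V_j|/b_j$ devices are exceptional. Moreover,

$$b_{j-1}|V_{j-1}|=\frac\ell K,\qquad \frac{b_{j-1}|V_j|}{b_j}=K^{2^{j-1}}|V_j|\le|V_{j+1}|\le\frac\ell K.$$

Rearranging gives

$$F_j\ge\beta_jF_{j-1}-\frac{2\ell}{(1-c)^2K},\qquad \beta_j=\frac{c\,\omega_j}{1-c\,\omega_j}=\frac{\beta}{1+K^{-2^{j-1}}/(1-c)}.$$

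*4) Solving the recursion.* Let $P_j=\beta_1\cdots\beta_j$, with $P_0=1$. By (13), $P_j\ge\beta^j\exp\big(-\frac2{(1-c)K}\big)\ge\beta^j/2$. Dividing the recursion by $P_j$ and summing yields

$$\frac{F_j}{P_j}\ge\frac\ell8-\frac{4\ell}{(1-c)^2K}\sum_{i=1}^j\beta^{-i}\ge\frac\ell{16}.$$

Therefore $|E'|\ge\frac n{64}\sum_{j=0}^{k-1}\beta^j$.

Finally, $\ln n\le2^{k+1}\ln K$. If $c>1/2$, then $K$ is bounded as $k\to\infty$, so $\beta^k=\Omega\big((\log n)^{\log_2\beta}\big)$. If $c=1/2$, then $\beta=1$ and $K=O(k)$, so the sum equals $k=\Omega(\log\log n)$. □
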